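# Classification of the Markov summary statistics of the TKF91 model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact calculations under the TKF91 model usually pass through a summary of the sequence that is itself a Markov chain, namely its length or its 1-mer count. We determine all such summaries. In the classical model, over any finite alphabet and with any reversible substitution matrix, each nonconstant one is a recoded sequence or its 1-mer count, taken modulo a finite group. In the binary model without immortal link there are exactly seven, or fifteen when the two digits are equally likely. In both models, nothing short of the whole sequence can be added to the $k$-mer counts, $k\ge2$, to make them Markov. We also show that, in the binary model, the law of the 2-mer count at one leaf identifies the ancestral sequence and all scaled parameters.

## 1 Introduction

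The model of Thorne, Kishino and Felsenstein [10] describes sequences that evolve by substitution, insertion and deletion. Its state space is large and its sites do not stay aligned, so rigorous work often replaces the sequence by a summary. The most useful summaries are Markov chains in their own right, because their law on a tree factorizes over the edges.

Two such summaries are in common use. The length is a birth-death chain, and it underlies the invertibility theorem of Thatte [9] and the impossibility theorem of Fan, Legried and Roch [5]. The 1-mer count is a multitype branching process, and Daskalakis and Roch [3] built their distance estimator from it. Xue, Legried and Fan [12] combine the two to identify the phylogeny and the mutation rates from an arbitrary root. They point out that the 2-mer count is not Markov, and they use a different device, the first digit, to recover the root sequence.

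This raises the question of what lies between the 1-mer count and the full sequence. One might hope to restore the Markov property of the 2-mer count by recording a little more, or to find another small Markov summary that sees the order of the letters.

We answer the question by listing all Markov summaries, with no assumption on their form and no genericity assumption on the rates. The list contains some unexpected members, but it rules out both hopes. Every Markov summary that sees order takes exponentially many values.

**Organization.** Section 2 gives the definitions and Section 3 the results. The proofs are in Section 4, apart from two arguments placed in the Appendix.

## 2 Basic definitions

Let $\Sigma$ be a finite alphabet and $\pi$ a probability vector on $\Sigma$ with positive entries. Let $\Sigma^*$ be the set of finite words, including the empty word $\emptyset$. Fix $\iota\in\{0,1\}$. A word has a *slot* after each letter. If $\iota=1$ it has one more slot at its beginning, the immortal link.

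**Definition 1 (Indel process).** In the Markov chain $(\mathcal I_t)_{t\ge0}$ on $\Sigma^*$, each letter is deleted at rate $\mu>0$, each slot receives a $\pi$-distributed letter at rate $\lambda>0$, and each letter changes according to a rate matrix $R$. We consider two cases.

- The *binary indel process* of [12] has $\Sigma=\{0,1\}$, $\iota=0$, and $R(a,b)=\nu\pi_b$ for $a\neq b$, with $\nu>0$.
- The *TKF91 process* has arbitrary $\Sigma$, $\iota=1$, $\lambda<\mu$, and any $R$ that is reversible with respect to $\pi$.

**Definition 2 (Markov statistic).** A function $\Phi$ on $\Sigma^*$ is a *Markov statistic* if, for every $t$, the law of $\Phi(\mathcal I_t)$ given $\mathcal I_0=x$ depends only on $\Phi(x)$. We identify statistics that have the same level sets.

This is strong lumpability [8], the property of the length and the 1-mer count that is used in [12].

For a function $f$ on words, define three operators.

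- $Df(x)$ is the sum of $f$ over the $|x|$ single deletions from $x$.
- $Uf(x)$ is the sum, over slots and letters $c$, of $\pi_c$ times the value of $f$ after inserting $c$ in that slot.
- $Sf(x)$ is the sum, over positions $i$ and letters $c$, of $\pi_c$ times the value of $f$ after replacing $x_i$ by $c$.

**Definition 3 (Stable relation).** Given an equivalence relation $\sim$ on $\Sigma^*$, a *class function* is a function constant on every class $[x]$, and a *saturated* set is a union of classes. The relation is *stable* if equivalent words have equal length and both $D$ and $U$ preserve class functions.

**Notation.** We write $n_c(x)$ for the number of letters $c$ in $x$, and $\pi(x)=\prod_i\pi_{x_i}$, extended additively to sets. Subwords need not be contiguous, and $\binom xz$ is the number of occurrences of $z$ as a subword of $x$. We write $a^*$ for $\{a^n:n\ge0\}$.

Reversal of words is denoted by $\mathsf r$. The letter permutations that preserve $\pi$ form the group $\operatorname{Aut}(\pi)$, and $H=\operatorname{Aut}(\pi)\times\{1,\mathsf r\}$. On binary words, $\mathsf c$ complements every digit. For a digit $\sigma$ with complement $\bar\sigma$, put
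$$\mathsf f(\sigma w)=\bar\sigma w,\qquad \rho(\sigma w)=w\sigma,\qquad \tilde\rho(\sigma w)=w\bar\sigma .$$
These three maps fix $\emptyset$.

## 3 Main result

**Theorem 1.** *If $\pi_0\ne1/2$, the binary indel process has exactly the seven Markov statistics numbered 1–7 below. If $\pi_0=1/2$, it has exactly the fifteen numbered 1–15.*

| No. | Statistic |
|---|---|
| 1 | a constant |
| 2 | the length |
| 3 | the 1-mer count |
| 4 | the bracelet: the sequence modulo $\langle\rho,\mathsf r\rangle$ |
| 5 | the necklace: the sequence modulo $\langle\rho\rangle$ |
| 6 | the sequence with its first digit hidden, that is, modulo $\langle\mathsf f\rangle$ |
| 7 | the sequence |
| 8–12 | statistics 3–7 modulo $\mathsf c$ |
| 13 | the sequence modulo $\langle\rho,\mathsf{rc}\rangle$ |
| 14 | the twisted necklace: the sequence modulo $\langle\tilde\rho\rangle$ |
| 15 | the twisted bracelet: the sequence modulo $\langle\tilde\rho,\mathsf r\rangle$ |

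The examples involving $\rho$, $\tilde\rho$ and $\mathsf f$ disappear when the immortal link is restored.

**Theorem 2.** *The nonconstant Markov statistics of the TKF91 process are exactly the following. Choose a surjection $\varphi:\Sigma\to\Sigma'$, apply it letter by letter, and let $\pi'$ be the image of $\pi$. Then take either*

- **(A)** *the 1-mer count of $\varphi(x)$ modulo a subgroup $G$ of $\operatorname{Aut}(\pi')$, or*
- **(B)** *the word $\varphi(x)$ modulo a subgroup $G$ of $\operatorname{Aut}(\pi')\times\{1,\mathsf r\}$.*

*The choice must be compatible with $R$: the sum $\sum_{\varphi(b)=B}R(a,b)$ depends only on $(\varphi(a),B)$, and the resulting matrix is invariant under the letter permutations occurring in $G$.*

Compatibility is automatic for the rates $R(a,b)=\nu\pi_b$ of [10].

**Corollary.** *In both models:*

1. *A Markov statistic that is not a function of the 1-mer count takes at least $2^n/(Cn)$ values on words of length $n\geq1$, where $C$ depends only on $|\Sigma|$.*
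2. *A Markov statistic that determines the $k$-mer count for some $k\ge2$ determines the sequence.*

*Proof.* For the first claim, the relevant orbits have at most $4n$ elements in Theorem 1 and at most $2|\Sigma|!$ in Theorem 2. For the second, every non-injective statistic in the lists identifies one of the pairs $(a^m,b^m)$, $(ba^m,a^mb)$, $(ba^m,a^{m+1})$ for some $a\ne b$ and all $m$. For $m\ge k$, the two words in each pair have different $k$-mer counts. ∎

*Proof of Theorems 1 and 2.* By Theorem 3 below, a nonconstant Markov statistic defines a stable relation. Theorems 4 and 5 list the possible stable relations. Appendix 5.2 shows that the listed statistics are Markov and that compatibility with $R$ is necessary. ∎

**Relation to existing results.** The works [3, 5, 9, 12] use the length and the 1-mer count. Lumpability has been studied in phylogenetics for recodings of a single site under substitution alone [11], which corresponds to the map $\varphi$ above. We know of no earlier classification for a process with indels.

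Commutation relations like (1) below are central to the work of Dieker and Saliola on the random-to-random shuffle [4]. The position symmetries in our lists are those of Cameron's five highly homogeneous structures [2]: linear order, betweenness, circular order, separation, and no structure. We do not use his theorem. No group is given in our problem, and most of the proof goes into producing one.

### 3.1 Reduction to deletions and insertions

**Theorem 3.** *In both models, the level sets of a nonconstant Markov statistic form a stable relation.*

Stability does not involve $\lambda$, $\mu$ or $R$. This is why there are no exceptional indel rates.

### 3.2 Stable relations

**Theorem 4.** *If $\iota=1$, every stable relation has the form (A) or (B).*

**Theorem 5.** *If $\iota=0$ and $\Sigma=\{0,1\}$, every stable relation is one of 2–7 or, if $\pi_0=1/2$, one of 8–15.*

Both proofs have three steps. We find the class of a constant word, then the classes of words with a few widely separated exceptional letters, and finally pass to all words by polynomial identities.

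### 3.3 Identifiability from 2-mers

The law of a Markov statistic $\Phi$ reveals nothing about the root $x$ beyond $\Phi(x)$. The 2-mer count behaves in the opposite way.

**Theorem 6.** *In the binary indel process with $\lambda\ne\mu$ and root $x\ne\emptyset$, the law of the 2-mer count at one time $t>0$ determines $x$, $\pi_0$ and $(\lambda t,\mu t,\nu t)$.*

The root identifications in [7, 12] use the positions of the digits and assume that $\pi$ is known. The $k$-mer results of [1, 6] concern trees under substitution-only models. Theorem 6 is a statement about exact laws and makes no claim about sample size.

## 4 Proofs

In Sections 4.1–4.4, $\sim$ is a stable relation and $|\Sigma|\ge2$.

### 4.1 Lifting moves and extending identities

For $|x|=n$,
$$(UD-DU)f(x)=(n+\iota)f(x)+Sf(x).\tag{1}$$
Indeed, $UDf(x)$ sums over an insertion followed by a deletion. Deleting the new letter gives the first term, and deleting the letter just before it gives the second. Every other pair of moves can be made in the opposite order.

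So $S$ also preserves class functions. Applying $D$, $U$ and $S$ to indicators of classes gives the **lifting property**: if $x\sim y$ and $x'$ comes from $x$ by a deletion, an insertion or a possibly trivial substitution, then some $y'\sim x'$ comes from $y$ by a move of the same kind. Hence the Hamming distance to a saturated set is a class function. So is the *deletion distance*, the least number of deletions needed to reach the set.

Call $F:\Sigma^*\to\mathbb R$ a *polynomial* if $F(a_1^{m_1}\cdots a_r^{m_r})$ is a polynomial in $(m_1,\dots,m_r)\in\mathbb Z_+^r$ for every choice of letters. Subword counts are polynomials. Any two words belong to one family $a_1^{m_1}\cdots a_r^{m_r}$, so a product of nonzero polynomials is nonzero.

Call a set of words *dense* if no nonzero polynomial vanishes on it. If a dense set is split into finitely many parts, then one part is dense.

For a class $C$ of words of length $n$, put $F_C(x)=\sum_{z\in C}\binom xz$. On words of length $N\ge n$ this equals $D^{N-n}1_C/(N-n)!$. Thus $F_C$ is a polynomial class function that agrees with $1_C$ in length $n$.

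**Lemma 1.** *Let $\alpha,\alpha'$ be two maps of the form $x\mapsto h(uxv)$, with fixed words $u,v$ and $h\in H$. If $\alpha(x)\sim\alpha'(x)$ on a dense set, then this holds for all $x$.*

*Proof.* For every class $C$, the polynomial $F_C\circ\alpha-F_C\circ\alpha'$ vanishes identically. Take $C=[\alpha(x)]$. ∎

Fix a letter $a$. For a word $w=w_1\cdots w_k$ not containing $a$, and $d\in\mathbb Z_+^{k+1}$, write
$$[w;d]=a^{d_0}w_1a^{d_1}\cdots w_ka^{d_k},\qquad |d|=\sum_j d_j .$$
Given a large constant $N_0$, call this word *sparse* if:

- $k\ge2$ and $d_0>N_0$;
- each later gap $d_j$ is at least four times the number of letters preceding it;
- the letter counts are pairwise distinct.

The letters $w_i$ then lie in the first fifth of the word.

The set $X_a$ of sparse words is dense. To see this, multiply a polynomial vanishing on $X_a$ by $k(k-1)\prod_{b\ne c}(n_b-n_c)$, where $k=|x|-n_a$. For fixed $w$, the product vanishes whenever $d_0,d_1,\dots$ are successively large enough, and hence for all $d$. In the binary case, the same argument applies to the sparse words with their first letter removed.

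**Lemma 2.** *If $\iota=1$, let $G_0$ be trivial or consist of all permutations of positions. If $\iota=0$, let $G_0$ be $\langle\rho\rangle$ or, for uniform $\pi$, $\langle\tilde\rho\rangle$. Suppose that every $G_0$-orbit lies in a class, and that $[u]\subset G_0Hu$ for all $u$ in a dense set. Then the classes are the orbits of $G=\langle G_0,H_1\rangle$ for a subgroup $H_1$ of $H$.*

*Proof.* Pass to a dense subset $X$ on which $H_1=\{h\in H:hu\sim u\}$ does not depend on $u$. By Lemma 1, $H_1$ is the group of those $h$ with $hx\sim x$ for all $x$. So $G$-orbits lie in classes, and $[u]=Gu$ for $u\in X$.

Put $b(u,x)=\sum_{z\in Gx}\binom uz$. Each generator of $G$ comes with a bijection of positions that carries every subword into its own orbit. Hence $b(\cdot,x)$ is constant on orbits.

Let $N=|u|\ge n=|x|\ge1$. A sequence of insertions from $z$ to $v$ has weight $\pi(v)/\pi(z)$. It is specified by an occurrence of $z$ in $v$, which must contain position 1 if $\iota=0$, together with an ordering of the other positions. Summing over $z\in Gx$ and $v\in Gu$ gives
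$$\pi(Gx)\,U^{N-n}1_{Gu}(x)=(N-n)!\;\theta\;\pi(Gu)\,b(u,x),\qquad u\in X.\tag{2}$$
Here $\theta=1$ if $\iota=1$. If $\iota=0$ then $\theta=n/N$, because rotation makes all $N$ positions contribute equally.

So if $x\sim y$, the polynomial $b(u,x)/\pi(Gx)-b(u,y)/\pi(Gy)$ vanishes for $u\in X$, and hence for all $u$. Taking $u=x$ gives $x\in Gy$. ∎

### 4.2 Words with few defects

Let $K=K(a)=\bigcup_n[a^n]$, and let $K_n=[a^n]$. By lifting, $K$ is closed under taking subwords, and each of its nonempty words has arbitrarily long superwords in $K$. In this subsection we assume
$$K=\bigcup_{b\in O}b^*\quad\text{for a set of letters $O$ on which $\pi$ is constant.}\tag{3}$$

A word of length $N>2k+2$ has *$k$ defects* if it is at Hamming distance $k$ from $K$. It then consists of a *background* letter $b\in O$, interrupted by $k$ other letters, the defects. Its *pattern* is $(b,d)$, where $d\in\mathbb Z_+^{k+1}$ lists the gaps. To *reset* a defect is to replace it by $b$.

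**Lemma 3.** *Under (3), one of the following holds.*

- **(F)** *Moving copies of $a$ within a word never changes its class.*
- **(L)** *There is $N_0$ with the following property. If $x$ has background $a$, one defect and both gaps at least $N_0$, then every $y\sim x$ has its defect at the same position or, when $\iota=1$, possibly at the mirror position.*
- **(C)** *We have $\iota=0$. If $\Sigma$ is binary, then all one-defect words of a given length are equivalent. Long equivalent two-defect words have the same circular distance between their defects.*

*Proof.* Write $(b,d)\approx(b',d')$ if some words with these patterns are equivalent. A substitution that preserves the number of defects preserves the pattern. Lifting such substitutions shows that *every* word with the first pattern is equivalent to a word with the second. So $\approx$ is an equivalence relation, and its classes define saturated sets.

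For a given $k$, let $J$ consist of the patterns equivalent to $(a,(m,0,\dots,0))$ for some $m$. Deleting a background letter from this corner pattern always gives a corner pattern. By lifting, $J$ is closed under decreasing $d$, in lengths above $2k+2$. Let $J_b\subset\mathbb Z_+^{k+1}$ be the downward closure of $\{d:(b,d)\in J\}$.

*Step 1: all the sets $J_b$ are full, for every $k$.* Fix $w$ of length $k$ not containing $a$. For large $m$, the word $a^mw$ is equivalent to some $[w';d]$ with nearly equal gaps. One $w'$ occurs for infinitely many $m$. Lifting background deletions gives $[w';d]\sim a^{|d|}w$ whenever $|d|>k+2$.

In particular $a^{k+3}w\sim a^{k+3}w'$. Lifting insertions of $a$ now gives $[w;d]\sim a^{|d|}w$ whenever $d_0\ge k+3$. The polynomial identities $F_C([w;d])=F_C(a^{|d|}w)$ extend this to all $d$. This is (F).

*Step 2: two invariants.* Otherwise, let $k\ge1$ be least such that some $J_b$ is proper.

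For a word of length $N$ with $k-1$ defects, count the positions at which a new defect gives a pattern in $J$. The count is $S1_J/(1-\pi_b)$, and it depends only on the pattern. By minimality of $k$, it is a number $\delta_N\ge1$ depending only on $N$.

For $(b,d)\in J$, let $e(b,d)$ be the total number of slots in those gaps whose increase by one leaves $J_b$. Gap $0$ has $d_0+\iota$ slots, and gap $j\geq1$ has $d_j+1$. Apply $U$ to the indicator of the $k$-defect words outside $J$. This shows that $e$ is constant on the patterns of $J$ of a given length.

*Step 3: $k\le2$.* A proper $J_b$ omits some $(h,\dots,h)$. Computing $\delta_N$ at evenly spaced defects gives $\delta_N\le2kh$ for large $N$. Hence every $J_b$ is proper.

Since $\delta_N\ge1$, evenly spaced defects can always be extended to a pattern in $J_b$. All its gaps but at most one tend to infinity with $N$. So each $J_b$ contains a face $\{d_j=0\}$.

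Suppose some defect does not border gap $j$. Put all the background letters in its two neighbouring gaps and move that defect freely. This gives $\delta_N=N-k+1$, a contradiction. Thus either $k=1$, or $k=2$ and the only face in $J_b$ is $\{d_1=0\}$.

*Step 4: $k=1$.* Outside a finite set, $J_b=\{d_0<\alpha_b\}\cup\{d_1<\omega_b\}$, and $\omega_a\ge1$. Far out along these strips, $e$ equals $\omega_b$ on the line $d_1=\omega_b-1$, equals $\alpha_b-1+\iota$ on the line $d_0=\alpha_b-1$, and vanishes elsewhere. Constancy forces $e=1$, $\omega_b\le1$ and $\alpha_b\le\iota$.

So for large $N_0$, the deletion distance to the words of $J$ of length at least $N_0$ is $d_1$, or $\infty$, or possibly $d_0$ when $\iota=1$. It is finite for the words $x$ in (L). This proves (L).

*Step 5: $k=2$.* Let $c$ be largest with $\{d_1\le c\}\subset J_b$. At $(d_0,c,d_2)$ with $d_0,d_2$ large we have $e=c+1$. At $(m,0,0)$ we have $e\le1$. So $c=0$ and $e=1$.

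For large $N$, regard the pairs of defect positions allowed by $J_b$ as the edges of a graph on $\{1,\dots,N\}$. This graph is $\delta_N$-regular and contains the path $1,2,\dots,N$. The middle vertex has no other neighbours, because $c=0$ and $J_b$ contains neither $\{d_0=0\}$ nor $\{d_2=0\}$. So the graph is the $N$-cycle.

At $(0,N-2,0)$ we now get $e=\iota+1$, so $\iota=0$. The deletion distance to the long words of $J$ is $\min(d_1,d_0+d_2)$. This and the minimality of $k$ give (C). ∎

From now on, the constant $N_0$ in the definition of $X_a$ is taken large enough for Lemma 3.

**Lemma 4.** *In case (L), let $x\in X_a$ and $y\sim x$. Then $y$ has the same defect positions as $x$ or, when $\iota=1$, possibly as $\mathsf rx$.*

*Proof.* Reset all but one of the $k$ defects of $x$, and lift. The lifted moves reset defects of $y$. So for each defect position $p$ of $x$, the word $y$ has a defect at $p$ or, when $\iota=1$, possibly at $N+1-p$. This accounts for all defects of $y$.

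Now delete the first letter of $x$, lift this to a deletion $y'$ of $y$, and repeat the argument. The sum of the distances from the defects to the nearer end is smaller by $k$ in $y'$ than in $y$. One deletion shortens such distances at one end only. So all defects of $y$ are near the same end. ∎

### 4.3 Stable relations with the immortal link

Call letters $a,b$ *interchangeable* if $uav\sim ubv$ for all words $u,v$.

**Lemma 5.** *If, for each $N$, all words in $\{a,b\}^N$ are equivalent, then $a$ and $b$ are interchangeable.*

*Proof.* We use the Hoeffding decomposition of $L^2(\pi^{\otimes N})$. The operator $S$ acts as $N-k$ on the component of degree $k$. So the components of a class function are class functions.

Suppose the conclusion fails. Then some class function $f$ on $\Sigma^n$, of pure degree $k\ge1$, changes when some $a$ is replaced by $b$. Write $f=\sum_df_d$, where $d$ runs over the gap vectors of the $k$-subsets of positions. Here $f_d$ is a function of those $k$ letters with mean zero in each variable.

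The class function $F(x)=\sum_zf(z)\binom xz$ on $\Sigma^N$ has the decomposition
$$F=\sum_{|P|=k}F_P,\qquad F_P=\sum_d\ \prod_{j=0}^k\binom{g_j}{d_j}\,f_d,$$
where $g$ is the gap vector of $P$ and $F_P$ is evaluated at the letters in $P$.

Let $\Delta_i$ denote the value at $x_i=a$ minus the value at $x_i=b$. Some $f_d$ has a nonzero difference in some variable. The corresponding difference of $F_P$ is then a polynomial in $g$ with nonzero homogeneous leading part of degree $n-k$. By Riemann sums, there is $c>0$ such that for large $N$
$$\sum_P\sum_{i\in P}\|\Delta_iF_P\|^2\ge cN^{2n-k}.\tag{4}$$

On the other hand, the degree-two component of $F^2$ is a class function, so it is constant on $\{a,b\}^N$. By orthogonality,
$$0=\Delta_i\Delta_{i+1}\mathbb E[F^2\mid x_i,x_{i+1}]=2\sum_T\langle\Delta_iF_{T\cup\{i\}},\Delta_{i+1}F_{T\cup\{i+1\}}\rangle+O(N^{2n-k-2}).$$
Here $T$ runs over the $(k-1)$-sets avoiding $i$ and $i+1$. The error comes from the $O(N^{k-2})$ sets that contain both positions.

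The two functions in each inner product are $O(N^{n-k})$. They differ by $O(N^{n-k-1})$, because their gap vectors differ by one in two coordinates. Sum over $i$. The terms of (4) that are omitted, those with $i=N$ or $i+1\in P$, contribute $O(N^{2n-k-1})$. So the left side of (4) is $O(N^{2n-k-1})$, a contradiction. ∎

**Lemma 6.** *If $\iota=1$ and no two distinct letters are interchangeable, then (3) holds for every $a$.*

*Proof.* For $z\in K_n$ and $0\le i\le n$, let $B(z,i)$ be the set of letters whose insertion in slot $i$ gives a word of $K$. Let $w(z,i)=\pi(B(z,i))$.

The sum $\sum_iw(z,i)=U1_K(z)$ has a constant value $\tau$ on $K_n$. The function $S1_K$ is constant on $K_{n+1}$, and its value at $a^{n+1}$ is also $\tau$. Since $K$ is closed under subwords,
$$\sum_{z,i}\pi(z)w(z,i)=(n+1)\pi(K_{n+1})=\tau\pi(K_n),$$
$$\sum_{z,i}\pi(z)w(z,i)^2=\sum_{y\in K_{n+1}}\pi(y)\,S1_K(y)=\tau\pi(K_{n+1}).$$
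Also $\sum_{z,i}\pi(z)=(n+1)\pi(K_n)$. So equality holds in the Cauchy–Schwarz inequality, and $w(z,i)$ depends only on $n$.

Deleting a letter can only enlarge the set $B$ of a slot. So this common value is nonincreasing in $n$. It takes finitely many values and is therefore eventually constant. For long words, then, a deletion leaves the sets $B$ unchanged.

Deleting $z_i$ merges slots $i-1$ and $i$. Hence $B(z,i-1)=B(z,i)$, and this set contains $z_i$. So a long $z\in K$ has a single set $B(z)$, which contains all its letters. Inserting a letter of $B(z)$ does not change this set, so $B(z)^*\subset K$.

By Lemma 5, $B(z)$ is a single letter, and its mass is the eventual value of $w$. Every word of $K$ is a subword of a long one, so (3) follows. ∎

*Proof of Theorem 4.* Let $\varphi$ identify interchangeable letters. The relation descends to a stable relation over $(\Sigma',\pi')$. If $|\Sigma'|=1$ it is equality of length. So we may assume that Lemma 6 applies.

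The sets $O$ in (3) partition the alphabet. For $j\geq1$, the class function $F_{K_j}$ equals $\sum_{b\in O}\binom{n_b}{j}$. These functions determine the multiset $\{n_b:b\in O\}$. Hence
$$x\sim y\ \Longrightarrow\ \text{there is } g\in\operatorname{Aut}(\pi)\text{ with } n_{g(c)}(y)=n_c(x)\text{ for all }c.\tag{5}$$

If (F) holds for every letter, then permuting positions preserves classes. Lemma 2 and (5) give form (A).

Otherwise (L) holds for some $a$. Let $x\in X_a$ have length $N$ and $k$ defects. Let $y\sim x$, and take $g$ from (5). Lemma 4 pairs each defect position $i$ of $x$ with a position $i'$ of $y$. By (L), resetting $x_i$ lifts to resetting $y_{i'}$.

The class function $\sum_cn_c^2$ changes under the first move by $2(N-k)-2n_{x_i}(x)+2$, and similarly under the second. So $n_{y_{i'}}(y)=n_{x_i}(x)$. The counts are distinct, so $y_{i'}=g(x_i)$, and the background of $y$ is $g(a)$. Thus $[x]\subset Hx$, and Lemma 2 gives form (B). ∎

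### 4.4 Stable relations without the immortal link

Now $\iota=0$, $\Sigma=\{0,1\}$, $K=K(0)$ and $X=X_0$. If $K$ contains every word, the relation is equality of length. Assume that it does not.

**Lemma 7.** *The sets $K_N$ are the orbits of $0^N$ under one of the groups $\{1\}$, $\langle\mathsf c\rangle$, $\langle\mathsf f\rangle$, $\langle\mathsf f,\mathsf c\rangle$, $\langle\tilde\rho\rangle$. If $1^*\subset K$, then $\pi$ is uniform.*

*Proof.* If $0^*10^*\subset K$, then no substitution leads out of $K$ from $0^N$. The same is then true from every word of $K_N$, so $K$ contains every word. Hence $0^*10^*\not\subset K$, and likewise $1^*01^*\not\subset K$.

Since $K$ is closed under subwords and omits a word, its words have boundedly many runs. By Dickson's lemma, $K$ is a finite union of *boxes*, none contained in another. A box consists of the subwords of the words $a_1^{m_1}\cdots a_r^{m_r}$, where the digits alternate, some $m_i\geq1$ are fixed (the *short* runs), and the others are arbitrary (the *long* runs).

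Every box has a long run, since words of $K$ extend within $K$. Two long runs cannot have the same digit. So the number $L$ of long runs is 1 or 2.

Call a word of a box *typical* if its short runs are full and its long runs are so long that it lies in no other box. Its superwords in $K$ lie in the same box. So an insertion keeps it in $K$ exactly when it lengthens a long run.

For large $N$ we have $U1_K(0^N)=\pi_0N+\pi_1t$. Here the constant $t$ counts the positions, other than the first, at which a single 1 in a long word of zeros gives a word of $K$. Compare this with $U1_K$ at a typical word. The terms linear in the run lengths show that $\pi_0=\pi_1$ if there is a long run of ones. The constant terms give
$$\pi_1t=\pi_0(L-1-s),\tag{6}$$
where $s$ counts the letters in short runs, excluding the first letter of the word.

Suppose every box has $L=1$. Then $s=0$, and the boxes are generated by some of $0^*$, $10^*$, $1^*$, $01^*$. If $1^*\subset K$, then $0^N$ and $1^N$ have equally many Hamming neighbours in $K$. This leaves the first four possibilities.

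Suppose some box has $L=2$. Then $\pi$ is uniform, and $K$ contains $0^*1$ or $1^*0$. Evaluating $U1_K$ at $0^N$ or at $1^N$ gives $t\ge1$. By (6), $t=1$ and every box has $L=2$ and $s=0$. So the boxes are generated by some of
$$0^*1^*,\qquad 1^*0^*,\qquad 10^*1^*,\qquad 01^*0^* .$$
All words of $K_N$ have equally many neighbours in $K$, and $0^N$ has at most $t+1=2$. Typical words of the last two boxes have at least three, so those boxes do not occur. Typical words of the first two have at least two. Hence $0^N$ has two, and $K=0^*1^*\cup1^*0^*$. This is the orbit under $\tilde\rho$. ∎

*Proof of Theorem 5.* In the first two cases of Lemma 7, condition (3) holds and Lemma 3 applies. We treat four cases in all.

**Case 1: (3) and (F) hold.** The class of a word depends only on its 1-mer count. If $K=0^*$, the distance to $K$ is $n_1$, and we get statistic 3. If $K=0^*\cup1^*$, the distance is $\min(n_0,n_1)$. Lifting $j\le N/2$ substitutions from $0^N$ to $1^N$ shows that words with $j$ ones are equivalent to words with $j$ zeros. We get statistic 3 modulo $\mathsf c$.

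**Case 2: (3) and (L) hold, or the group in Lemma 7 is $\langle\mathsf f\rangle$ or $\langle\mathsf f,\mathsf c\rangle$.** Let $G$ be the group in Lemma 7. We first show that $[x]\subset Gx$ for $x\in X$. Under (L) this is Lemma 4.

If $\mathsf f\in G$, define defects by ignoring the first digit, so that their number is again the distance to $K$. A long one-defect word has two deletions in $K$ if the defect is at position 2, and one otherwise. So the words of the first kind form a saturated set. The deletion distance to this set is $p-2$ for a defect at position $p$, whenever it is finite, and it is finite for $p\le N/2$. Resetting all defects but one and lifting gives $[x]\subset Gx$.

Conversely, let $x\in X$ have $k$ ones and let $g\in G$. Lift the $k$ substitutions leading from $0^N$ to $x$, starting at $g0^N$. We reach a word of $[x]\subset Gx$ within distance $k$ of $g0^N$, and this can only be $gx$. So $[x]=Gx$. By Lemma 1, every $G$-orbit lies in a class.

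It remains to separate the orbits. Insertions never change the first digit, and they act on the rest of the word as insertions with an immortal link. Apply (2) to the words with their initial 0 removed. The group to use is $G'=\langle\mathsf c\rangle$ if $G=\langle\mathsf f,\mathsf c\rangle$, and $G'=\{1\}$ otherwise. As in Lemma 2, $0x'\sim0y'$ implies $y'\in G'x'$.

If $G\neq\{1\}$, every nonempty word has a word starting with 0 in its orbit, and we are done. If $G=\{1\}$, a word starting with 0 can reach $X$ by insertions, while a word starting with 1 cannot. So each $\{0x'\}$ is a class. Lifting the substitution $1x'\to0x'$ shows that $\{1x'\}$ is a class too.

This case gives statistics 6 and 7 and their quotients by $\mathsf c$.

**Case 3: (3) and (C) hold.** Put $\Gamma=\langle\rho\rangle H$. We claim that $[x]\subset\Gamma x$ whenever $x$ is a rotation of a sparse word.

Measured from the first defect of the sparse word, the defect positions satisfy
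$$0=q_1<\dots<q_k\le N/5,\qquad q_{j+1}>5q_j .$$
Let $y\sim x$. Resetting all but two defects and lifting, in both directions, shows that $x$ and $y$ have the same set of circular distances between defects. These are at most $N/5$. So, after a rotation, the defects of $y$ form a set $Y\subset[0,q_k]$ containing both endpoints.

Every distance larger than $q_{k-1}$ has the form $q_k-q_j$. Hence each interior point of $Y$ is $q_j$ or $q_k-q_j$ with $1<j<k$. If both $q_i$ and $q_k-q_j$ were interior points, their distance would force $q_i+q_j=q_l$ for some $l$. The growth of the $q_j$ excludes this. So $Y$ is $\{q_j\}$ or its reflection. The background of $y$ can be 1 only if $\pi$ is uniform, and the claim follows.

**Case 4: $K=0^*1^*\cup1^*0^*$.** Put $\Gamma=\langle\tilde\rho\rangle H=\langle\tilde\rho,\mathsf r\rangle$. We claim that $[x]\subset\Gamma x$ for $x\in X$. The group $\Gamma$ preserves Hamming distance, acts transitively on $K_N$, and carries deletions to deletions up to $\Gamma$.

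A long word at distance one from $K$ is a $\Gamma$-image of some $0^i10^j$ with $i,j\ge1$. It has two deletions in $K$ if $\min(i,j)=1$, and one otherwise. Its deletion distance to the words of the first kind is $\min(i,j)-1$. So $\min(i,j)$ is a $\Gamma$-invariant class function.

For a word at distance $k$ from $K$, the number of nearest words in $K$ is $2^kS^k1_K/k!$, which is a class function. For $x\in X$, the only nearest word is $0^N$. So any $y\sim x$ is a $\Gamma$-image of a word $y_0$ whose only nearest word is $0^N$.

We now follow the proof of Lemma 4. Lifted resets move towards the unique nearest word. So for each 1 of $x$ at position $p$, the word $y_0$ has a 1 at $p$ or at $N+1-p$. Deleting the first digit of $x$ lifts, up to $\Gamma$, to a deletion of $y_0$. The result has at most $k$ ones and is at distance $k$ from $K$, so its unique nearest word is $0^{N-1}$. All $k$ distances to the nearer end must therefore drop by one. Hence $y_0\in\{x,\mathsf rx\}$, which proves the claim.

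**Completion of Cases 3 and 4.** Put $(\rho_*,\varepsilon)=(\rho,0)$ in Case 3 and $(\rho_*,\varepsilon)=(\tilde\rho,1)$ in Case 4. We show that $\rho_*$ preserves classes.

Given $x\in X$, obtain $u$ by removing its final zeros and, in Case 3, also its initial zeros. Let $m_0=|x|-|u|$ and $x_m=u0^m$. For $m\ge m_0$ we know that $[x_m]\subset\Gamma x_m$. Also $\varepsilon^iu0^j=\rho_*^{-i}x_{i+j}$.

For large $m$, the class of $x_m$ contains a word $h(\varepsilon^iu0^j)$ with $h\in H$ and $i,j\ge m/3$. In Case 3, obtain it by lifting the substitutions that build $x_m$ from one of its defects, starting from a word with a single 1 in the middle. In Case 4, lift those that build $x_m$ from $0^N$, starting from $1^{\lfloor N/2\rfloor}0^{\lceil N/2\rceil}$.

Suppose now that $y=h(\varepsilon^iu0^j)\sim x_m$ with $i+j=m>m_0$. Exactly $m$ deletions of $x_m$ lie in $\Gamma x_{m-1}$, since the others shorten $u$. All $m$ of them equal $x_{m-1}$. Because $y\in\Gamma x_m$, exactly $m$ deletions of $y$ lie in $\Gamma x_{m-1}$, namely those from $\varepsilon^i$ and $0^j$. Because $y\sim x_m$, it has $m$ deletions in $[x_{m-1}]\subset\Gamma x_{m-1}$. So every deletion from these two runs is equivalent to $x_{m-1}$.

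Choose an $h$ that occurs for infinitely many $m$, and descend. We get $h(\varepsilon^iu0^j)\sim x_{i+j}$ whenever $i+j\ge m_0$. In particular,
$$h(\varepsilon x)\sim h(x0).$$
One $h$ serves for a dense set of $x$, and hence for all $x$ by Lemma 1. So for one digit $\sigma$ we have $\sigma w\sim\rho_*(\sigma w)$ for every $w$.

For a class function $f$, expand the equality $Sf(\sigma w)=Sf(\rho_*(\sigma w))$. The terms that leave the moved digit unchanged cancel. What remains is $f(\bar\sigma w)=f(\rho_*(\bar\sigma w))$. So $\rho_*$ preserves every class.

Lemma 2 now applies. In Case 3, the five subgroups of $\{1,\mathsf r,\mathsf c,\mathsf{rc}\}$ give statistics 4 and 5, their quotients by $\mathsf c$, and statistic 13. The last three require uniform $\pi$. In Case 4 we have $\tilde\rho^{\,N}=\mathsf c$ on words of length $N$, so we get statistics 14 and 15. ∎

### 4.5 Identifying the root from the 2-mer count

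*Proof of Theorem 6.* Put $\gamma=\lambda/\mu$, $\beta=e^{(\lambda-\mu)t}$, $\eta=(1-\beta)/(1-\gamma\beta)$ and $q=\gamma\eta$. We use the transition probabilities of [10], which are recalled in the Appendix of [12]. Each root digit $\sigma$ independently produces a block of $\mathcal I_t$. The block is empty with probability $\eta$, and it equals $\tau w$ with probability $b_{\sigma\tau}q^{|w|}\pi(w)$, where
$$b_{\sigma\tau}=(1-\eta)(1-q)\big(r1_{\sigma=\tau}+(1-r)\pi_\tau\big),\qquad r=\frac{e^{-(\mu+\nu)t}}{1-\eta}\in(0,1).$$

Among words of length at least two, the 2-mer count determines the length. It also singles out each word $0^i1^j$.

*Indel rates.* The length has generating function $\big(\eta+(1-\eta)(1-q)z/(1-qz)\big)^{|x|}$. This is bounded at infinity and equals 1 at $z=1$, so it is determined by its coefficients from $z^2$ on. Its pole gives $q$ and $|x|$, and its value at 0 gives $\eta$. Then $\gamma=q/\eta$ and $\beta=(1-\eta)/(1-q)$ give $\lambda t$ and $\mu t$.

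*Substitution parameters.* Let $n_\sigma=n_\sigma(x)$ and $Y_\tau=z_\tau/(1-q\pi_\tau z_\tau)$, and put
$$A_\sigma=\eta+b_{\sigma0}Y_0,\qquad B_\sigma=\eta+b_{\sigma1}Y_1,\qquad C_\sigma=(b_{\sigma1}+q\pi_1b_{\sigma0}Y_0)Y_1 .$$
Then $\sum_i\mathbb P(\mathcal I_t=0^i)z_0^i=A_0^{n_0}A_1^{n_1}$. This function is bounded at infinity and its constant term is known, so it is determined too. Its pole gives $\pi_0$. Since $b_{00}>(1-\eta)(1-q)\pi_0>b_{10}$, its zeros as a polynomial in $Y_0$ give $n_0$, $n_1$ and $r$. Hence they give $\nu t$.

*Root sequence.* Put $u_\sigma=A_\sigma/B_\sigma$ and $W_\sigma=\sum_{i:x_i=\sigma}\prod_{j<i}u_{x_j}$. Decomposing according to the first block that contains a 1 gives the first identity below. The second is a telescoping sum.
$$\frac{C_0}{B_0}W_0+\frac{C_1}{B_1}W_1=B_0^{-n_0}B_1^{-n_1}\sum_{i\ge0,\,j\ge1}\mathbb P(\mathcal I_t=0^i1^j)\,z_0^iz_1^j,$$
$$(u_0-1)W_0+(u_1-1)W_1=u_0^{n_0}u_1^{n_1}-1 .$$
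The determinant of this system is $-\det(b)\,Y_0Y_1(1+q\pi_1Y_1)/(B_0B_1)$. It is not identically zero, because $r\ne0$. So $W_1$ is determined.

The map $(Y_0,Y_1)\mapsto(u_0,u_1)$ has Jacobian $-\det(b)/\eta^2\ne0$ at the origin. So $W_1$ is determined as a polynomial in $u_0,u_1$. The degrees of its monomials are the numbers $i-1$ with $x_i=1$. ∎

## 5 Appendix

### 5.1 Proof of Theorem 3

It suffices to show that the length is a class function. Indeed, let $Q$ be the generator and $C$ a class of words of length $n$. Differentiating at $t=0$ shows that $Q1_C$ is a class function. It equals $\mu D1_C$ in length $n+1$ and $\lambda U1_C$ in length $n-1$.

*The binary indel process.* The empty word is absorbing, and every word can be reached from any nonempty word. So if the statistic is nonconstant, $\{\emptyset\}$ is a class. Hence $\mathbb P_x(\mathcal I_1=\emptyset)$ is a class function. It equals $\eta^{|x|}$ for a constant $0<\eta<1$.

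*The TKF91 process.* The chain is reversible with respect to $\Pi(x)=(1-\gamma)\gamma^{|x|}\pi(x)$, where $\gamma=\lambda/\mu<1$. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of $L^2(\pi)$ with $R\phi_j=-\nu_j\phi_j$ and $\nu_j\geq0$. For $\mathbf j=(j_1,\dots,j_n)$, put
$$E_{\mathbf j}(x)=\sum_{i_1<\dots<i_n}\ \prod_{l=1}^n\phi_{j_l}(x_{i_l}).$$
These functions span the same space as the subword counts.

An inserted letter contributes only at an index with $j_l=0$. There is one more slot than there are letters between the neighbouring chosen positions, or between a chosen position and the end of the word. Therefore
$$QE_{\mathbf j}=-\Big(\sum_l\kappa_{j_l}\Big)E_{\mathbf j}+\lambda\sum_{l:\,j_l=0}E_{\mathbf j\setminus l},\qquad \kappa_0=\mu-\lambda,\quad\kappa_j=\mu+\nu_j\ \ (j\ge1),\tag{7}$$
where $\mathbf j\setminus l$ omits the $l$-th entry. The length has all moments, so the semigroup $P_t$ acts on these functions by exponentiating (7).

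Their span is dense in $L^2(\Pi)$. Indeed, suppose $f$ is orthogonal to it. For a word $z$, the series $\sum_x\Pi(x)f(x)\binom xzs^{|x|-|z|}$ converges for $|s|<\gamma^{-1/2}$. All its derivatives vanish at $s=1$, because
$$\binom xz\binom{|x|-|z|}{m}=\sum_{|y|=|z|+m}\binom yz\binom xy .$$
So its value at $s=0$, which is $\Pi(z)f(z)$, is zero.

By (7), the self-adjoint operator $P_1$ therefore has a basis of polynomial eigenfunctions, with finite-dimensional eigenspaces. The eigenvalue $e^{-(\mu-\lambda)}$ is simple, with eigenfunction $\ell(x)=|x|-\mathbb E_\Pi|x|$.

The class functions in $L^2(\Pi)$ form a closed $P_1$-invariant subspace, which is thus preserved by the spectral projections. If the statistic is nonconstant, this subspace contains a nonconstant polynomial eigenfunction $F$. It then contains all powers of $F$.

A nonconstant polynomial is unbounded. So the probability measures proportional to $F^{2m}\Pi$ leave every finite set as $m\to\infty$, and their mean length tends to infinity. Hence $\langle F^{2m},\ell\rangle\ne0$ for large $m$. Projecting $F^{2m}$ onto $\ell$ shows that $\ell$ is a class function. ∎

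### 5.2 Verification of the lists

*Theorem 1.* Here $Q=\mu D+\lambda U+\nu S-(\lambda+\mu+\nu)|x|$. By (1), for a stable relation the rate of entering any class depends only on the current class. The chain does not explode, so the statistic is Markov.

The length and the 1-mer count are stable, and $\mathsf c$ commutes with $D$ and $U$ when $\pi$ is uniform. For each remaining generator $g$, we match the moves from $x$ with the moves from $gx$, so that the weights agree and the results are equivalent.

- For $\rho$, $\tilde\rho$ and $\mathsf f$, match the deletions of corresponding digits and the insertions after corresponding digits. Under $\tilde\rho$, a digit inserted after the moved digit is complemented. This preserves its weight, since $\pi$ is uniform.
- For $\mathsf r$ and $\mathsf{rc}$, deletions and interior insertions match by reflection. An insertion at the end is reflected to the front, and $\rho$ or $\tilde\rho$ returns it to the end.

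The fifteen statistics are distinct because they give different classes to a sparse word.

*Theorem 2.* If $R$ is compatible, then $\varphi(\mathcal I_t)$ is a TKF91 process over $\Sigma'$. Its 1-mer count is Markov, and $G$ commutes with its dynamics. So (A) and (B) are Markov.

Conversely, suppose a statistic of form (A) or (B) is Markov, and let $g\in G$. Choose $x$ using exactly one letter from each fibre of $\varphi$, with counts that differ pairwise by at least three. Choose $y$ with $\varphi(y)=g\varphi(x)$, again using one letter from each fibre.

For distinct $A,B\in\Sigma'$, change one $A$ to $B$ in $\varphi(x)$, and consider all words with the resulting multiset of recoded counts. They form a saturated set, and the multiset determines $(A,B)$. Equating the rates of entering this set from $x$ and from $y$ gives
$$\sum_{\varphi(b)=B}R(a,b)=\sum_{\varphi(b)=g(B)}R(a',b)\qquad\text{whenever }\varphi(a)=A,\ \varphi(a')=g(A).$$
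The case $A=B$ follows because the rows of $R$ sum to zero. This is compatibility. ∎
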